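\documentclass[10pt,a4paper]{article}
\usepackage[margin=.825in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\epsilon}

\title{Limits of robustness in receding horizon control: white noise, detailed balance and sample and hold errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider unconstrained receding horizon control of a controllable linear plant $\dot x=Ax+Bu$, with a quadratic control cost, state costs of quadratic growth, and a classical value function that does not increase with the horizon. Such a controller tolerates every additive error of bounded mean square. We show that if $ABB^\top$ is not symmetric, then smooth costs can be chosen so that actuator white noise of any positive intensity sends the state to infinity almost surely. If $ABB^\top$ is symmetric, the noisy loop is always positive recurrent. In state dimension at least two, smooth costs can also be chosen so that the sample and hold loop has exponentially growing solutions for every small sampling period. In dimension one this is impossible. The examples show that the quadratic bound on the Hessian of the value function in a robustness theorem of Bertoli and Bishop cannot be relaxed by any unbounded factor. They also show that the sample and hold result of those authors fails as stated. In our setting a bounded Hessian restores it, and no unbounded growth bound does.
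\end{abstract}

\section{Introduction}

A receding horizon controller applies, at each state, the initial value of an optimal control for a finite horizon problem. In practice this value is computed inexactly and updated at discrete times. Bertoli and Bishop \cite{BB} ask whether global moment stability survives bounded errors, Gaussian errors modelled as white noise, and sample and hold errors. For costs of quadratic growth and a bounded input matrix, their white noise result \cite[Theorem 2]{BB} assumes that the value function satisfies
\begin{equation}\label{hess}
|\nabla^2v(x)|\le c_7(1+|x|^2).
\end{equation}
Their sample and hold result \cite[Proposition 1]{BB} assumes no bound on $\nabla^2v$. Since optimal regulators have large stability margins, one might hope that (\ref{hess}) is unnecessary too.

We determine what is needed for controllable linear plants with a quadratic control cost, under the standing hypotheses of \cite{BB} (Assumption \ref{ass} below). The results are as follows.

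\begin{description}
\item[1] If $ABB^\top$ is not symmetric, there is a smooth problem whose optimal loop diverges under actuator white noise of \emph{every} positive intensity. It violates (\ref{hess}) only by a prescribed factor that tends to infinity as slowly as we please. Under (\ref{hess}) with $c_7$ large, the worst-case noise margin is of order $1/c_7$. The result covers every underactuated plant, including the double integrator and plants that are stable in open loop. If $ABB^\top$ is symmetric, which is the detailed balance condition, no such problem exists.

\item[2] If the state dimension is at least two, there is a smooth problem whose sample and hold loop is unstable for \emph{every} small period, and whose Hessian grows as slowly as we please. This contradicts \cite[Proposition 1 and Corollary 2]{BB}. No such problem exists in dimension one, or with a bounded Hessian.

\item[3] The controllers above are designed for a noise-free model. For plants with matched additive noise, as in path integral control, the sampling failure persists. If $ABB^\top$ is not symmetric, the noise margin can be limited to a fixed multiple of the plant's own noise intensity.
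\end{description}

The margins of optimal regulators go back to Kalman \cite{Kalman}; see \cite{Glad} for nonlinear systems and \cite{MS} for receding horizon control. The best known examples of fragility rely on output feedback \cite{Doyle} or on constraints that make the value function discontinuous \cite{GMTT}. The closest precedent for our first result is Scheutzow's planar system \cite{Sch}, which is stable but explodes under additive noise. For the second, it is known that Euler discretisation preserves exponential mean-square stability for globally Lipschitz coefficients and can fail for superlinear ones \cite{HMS,HJK}. Our closed loops are smooth and have linear growth. They are also exactly optimal, and input-to-state stable through the very channel by which the error enters. We are not aware of earlier examples with these properties, or of a classification of the plants that admit them.

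On the positive side, Lyapunov conditions for noise-to-state stability are given in \cite{MC}, and stochastic input-to-state stability under a state-dependent scaling of the input is proved in \cite{MNGPT}. Recent guarantees for Monte Carlo receding horizon control \cite{YK,LNP} concern finite time intervals or bounded sets of initial states. Our examples do not conflict with results of that kind, because the instability occurs far from the origin.

The constructions borrow several ideas. Noise is converted into outward motion by a Brownian ratchet \cite{Rei}, in particular by Parrondo's adiabatic pump \cite{Par}, and we analyse this with the correctors of periodic homogenisation \cite{BLP}. One step uses a corrugation in the style of convex integration \cite{Gro}. The sampled examples are dissipative analogues of Chirikov's accelerator modes \cite{Chi}. The work here is to make these mechanisms compatible with the Hamilton--Jacobi--Bellman (HJB) equation, for all intensities or all small periods at once.

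Section 2 fixes the setting. Section 3 treats the three types of error in turn, Section 4 treats noisy plants, and Section 5 concludes. Four technical lemmas are proved in the appendix.

\section{Receding Horizon Optimal Control of a Linear Plant}

Throughout, $(A,B)$ is controllable and $B\in\R^{n\times m}$ has rank $m$. Matrices carry the operator norm. For the plant $\dot x=Ax+Bu$ and a horizon $T>0$, let
$$
v(\tau,x)=\inf_u\Big\{\phi(x_T)+\int_\tau^T\big(\ell(x_t)+\tfrac12|u_t|^2\big)dt\ :\ x_\tau=x\Big\}.
$$
We write $v(x)=v(0,x)$. The receding horizon controller is $u^*(x)=-B^\top\nabla v(x)$, and the HJB equation reads $\HH[v]=\ell+\partial_\tau v$, where
$$
\HH[v]:=\tfrac12|B^\top\nabla v|^2-Ax\cdot\nabla v .
$$

\begin{assumption}\label{ass}
The costs $\ell,\phi$ are continuous, vanish at $0$, and lie between $c_2|x|^2$ and $c_3(1+|x|^2)$ for some $c_2,c_3>0$. The function $v(\tau,x)$ is a $C^{1,2}$ solution of the HJB equation, and $\partial_\tau v(0,x)\ge0$.
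\end{assumption}

These are the modelling hypotheses and Assumptions 1 and 2 of \cite{BB}, with growth exponent two and zero diffusion coefficient, except that we ask for differentiability at the origin as well. Together with \cite[Lemma 1]{BB} they give
\begin{equation}\label{basic}
\HH[v]\ge c_2|x|^2,\qquad c_4|x|^2\le v(x)\le c_5(1+|x|^2)
\end{equation}
for some $c_4,c_5>0$.

Our examples are obtained by inverse optimality. We call $v\in C^\infty(\R^n)$ a \emph{smooth value function} if, for some $c_0,C_0>0$,
\begin{equation}\label{svf}
c_0|x|^2\le v\le C_0|x|^2,\qquad |\nabla v|\le C_0|x|,\qquad \HH[v]\ge c_0|x|^2 .
\end{equation}

\begin{lemma}\label{inverse}
Let $v$ be a smooth value function, and put $\ell=\HH[v]$ and $\phi=v$. For every $T>0$ these costs satisfy Assumption \ref{ass}, with $v(\tau,x)=v(x)$ for all $\tau$.
\end{lemma}

\begin{proof}
Along any trajectory, $\frac{d}{dt}v+\ell+\frac12|u|^2=\frac12|u+B^\top\nabla v|^2$. Integrate and minimise over $u$. The bounds on the costs follow from (\ref{svf}).
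\end{proof}

Such a $v$ also satisfies the gradient bound of \cite[Assumption 3]{BB}. With $W$ a standard Wiener process in $\R^m$, we study the two loops
\begin{align}
dX_t&=\big(AX_t+Bu^*(X_t)\big)dt+\sqrt\eps\,B\,dW_t,\label{N}\\
dX_t&=\big(AX_t+Bu^*(X_{k\Delta})\big)dt+\sqrt\eps\,B\,dW_t,\qquad k\Delta\le t<(k+1)\Delta .\label{S}
\end{align}
A loop is \emph{stable} if there are $M_1,M_2,\lambda>0$ with $\E|X_t|^2\le M_1e^{-\lambda t}|x_0|^2+M_2$ for all $x_0$ and $t\ge0$.\footnote{This is the moment estimate of \cite{BB}, with unspecified constants. That paper also asserts almost sure invariance of a bounded set. Under additive noise this fails already for the linear-quadratic regulator, and we do not consider it.} A path \emph{grows exponentially} if $\liminf_{t\to\infty}t^{-1}\log|X_t|>0$. A loop \emph{diverges} if, from every initial state, $|X_t|\to\infty$ almost surely and the path grows exponentially with positive probability. For (\ref{S}), these limits are taken along the sampling times.

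\begin{lemma}\label{zeroone}
Let $v$ be a smooth value function and $\eps>0$. If, for (\ref{N}) or (\ref{S}), the probability of exponential growth is bounded away from zero on a nonempty open set of initial states, then that loop diverges.
\end{lemma}

\begin{proof}
See the appendix.
\end{proof}

Each example has the form $v=v_0+\chi$ with $v_0=\frac12x^\top Px$ and $P>0$. We write $A_0=A-BB^\top P$. When $m=n$ we use the coordinates $B^{-1}x$, in which $B=I$; this changes our estimates only by constant factors.

When $m<n$ we make the following choices. Let $P>0$ solve $A^\top P+PA-PBB^\top P+2I=0$, so that
\begin{equation}\label{Hchi}
\HH[v_0+\chi]=|x|^2+\tfrac12|B^\top\nabla\chi|^2-A_0x\cdot\nabla\chi .
\end{equation}
By controllability there is a unit vector $u_0$ such that $b=Bu_0$ satisfies $A_0b\notin\operatorname{range}B$. Choose linear functionals $z,s$ with
$$
z(Bu)=u_0\cdot u,\qquad z(A_0b)=0,\qquad s(Bu)=0,\qquad s(A_0b)=1,
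$$
and put $w(x)=x-z(x)b-s(x)A_0b$. We abbreviate $z(x),s(x),w(x)$ to $z,s,w$. For large $\Lambda$, consider the cone
$$
\mathcal C=\{s>0,\ |w|\le2s,\ \Lambda s\le z\le2\Lambda s\},
$$
on which $s$, $z$ and $|x|$ are comparable. Since $A_0x=zA_0b+sA_0^2b+A_0w$, there is a constant $L$, independent of $\Lambda$, such that on $\mathcal C$
\begin{equation}\label{cone1}
|z(A_0x)|\le Ls,\qquad |s(A_0x)-z|\le Ls,\qquad |w(A_0x)|\le Ls .
\end{equation}
Thus $s$ and $z$ behave like the position and velocity of a double integrator. For large $\Lambda$ it follows that, on $\mathcal C$,
\begin{equation}\label{cone2}
z/2\le s(A_0x)\le2z,\qquad |z(A_0x)|\le|x|/2 .
\end{equation}
If $\chi$ depends only on $(z,s)$, then $B^\top\nabla\chi=u_0\,\partial_z\chi$. The resulting drift $-b\,\partial_z\chi$ acts on $z$ alone.

\section{Limits of Robustness to Controller Errors}

\subsection{Errors of Bounded Mean Square}

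We first record the classical margin (cf.\ \cite{Glad,MS}), which all our examples enjoy. It needs no bound on the derivatives of $v$.

\begin{proposition}\label{iss}
Under Assumption \ref{ass}, the loop $\dot X_t=AX_t+B(u^*(X_t)+e_t)$ is stable for every measurable process $e$ with $\sup_t\E|e_t|^2<\infty$.
\end{proposition}

\begin{proof}
Along each path,
\begin{equation}\label{diss}
\nabla v\cdot\big(Ax+B(u^*+e)\big)=-\HH[v]-\tfrac12|u^*+e|^2+\tfrac12|e|^2\le-c_2|x|^2+\tfrac12|e|^2 .
\end{equation}
Apply (\ref{basic}) and Gronwall's inequality, and take expectations.
\end{proof}

In particular, (\ref{N}) is stable for every $\eps$ if $W$ is replaced by its piecewise linear interpolation on any uniform grid, however fine.

\subsection{White Noise Errors}

Part (a) of the next result is the computation behind \cite[Theorem 2]{BB}.

\begin{proposition}\label{posnoise}
Suppose Assumption \ref{ass} holds.
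\begin{itemize}
\item[(a)] Under (\ref{hess}), the loop (\ref{N}) is stable for $\eps<2c_2/(c_7\tr BB^\top)$.
\item[(b)] If $ABB^\top$ is symmetric, then (\ref{N}) is positive recurrent for every $\eps>0$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) It\^o's formula adds at most $\frac\eps2c_7\tr(BB^\top)(1+|x|^2)$ to (\ref{diss}) with $e=0$. Conclude by (\ref{basic}), localisation and Gronwall's inequality.

(b) Symmetry makes $\operatorname{range}B$ invariant under $A$, so $m=n$. In the coordinates where $B=I$, the matrix $A$ is symmetric. The drift is then $-\nabla U$ with $U=v-\frac12x^\top Ax$, and
$$
|\nabla U|^2=2\HH[v]+|Ax|^2\ge2c_2|x|^2 .
$$
By (\ref{diss}), every solution of $\dot x=-\nabla U$ has $\liminf|x_t|=0$. Integrating $-\dot U=|\nabla U||\dot x|\ge\sqrt{2c_2}\,|x||\dot x|$ along it gives $U(x)-U(0)\ge\sqrt{c_2/2}\,|x|^2$. So $e^{-2U/\eps}$ is integrable. A gradient diffusion with integrable Gibbs density is nonexplosive and positive recurrent \cite[Chapter 4]{Pin}.
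\end{proof}

The following theorem shows that both parts are sharp.

\begin{theorem}\label{noise}
Suppose $ABB^\top$ is not symmetric. There are $P>0$ and $C_*>0$, depending only on $(A,B)$, with the following properties.
\begin{itemize}
\item[(i)] For every nondecreasing unbounded $\omega:[0,\infty)\to[0,\infty)$ there is a smooth value function with $|\nabla^2v-P|\le\omega(|x|)|x|^2$ such that (\ref{N}) diverges for every $\eps>0$.
\item[(ii)] For every $K>0$ there is a smooth value function with $|\nabla^2v-P|\le K|x|^2$ such that (\ref{N}) diverges for every $\eps\ge C_*/K$.
\end{itemize}
In both cases the constants in (\ref{svf}) depend only on $(A,B)$.
\end{theorem}

Taking $K=c_7\ge|P|$ in (ii) shows that the margin in Proposition \ref{posnoise}(a) has the correct order in $c_7$.

The proof uses three lemmas, all proved in the appendix. The first confines the process to a corridor leading to infinity. We write $\LL$ for the generator of (\ref{N}).

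\begin{lemma}\label{corridor}
Let $v$ be a smooth value function and $\eps>0$. Let $Z,E_1,E_2,E_3$ be smooth near a closed set $\K$. Suppose that, for some positive constants $c,C,\vartheta,Z_*$:
\begin{enumerate}
\item on $\K$ we have $0<Z\le C|x|^2$, $\ |\nabla Z|^2+\sum_i|\nabla E_i|^2\le CZ$ and $\LL Z\ge cZ$;
\item $\LL E_i\le0$ at every point of $\K$ where $E_i\ge0$;
\item at every point of $\partial\K$, either $Z\le Z_*$ or $\max_iE_i\ge\vartheta Z$;
\item the interior of $\K$ contains points with $\max_iE_i<0$ and $Z$ arbitrarily large.
\end{enumerate}
Then (\ref{N}) diverges.
\end{lemma}

The second gives a periodic potential in $\beta$, modulated by a clock $\alpha$, that pumps a diffusing particle forwards. The inequalities (\ref{ratchet1}) allow the potential to change only where it has a slope. This is what keeps the running cost positive.

\begin{lemma}\label{ratchet}
There are $\delta,V>0$ and smooth functions $\Psi_0(\beta)$, $\Psi_1(\alpha,\beta)$ and $h(\alpha,\beta)\ge0$, $2\pi$-periodic in each variable, such that
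\begin{equation}\label{ratchet1}
|\partial_\beta\Psi_1|\le\tfrac12|\Psi_0'|,\qquad \delta|\partial_\alpha\Psi_1|\le\tfrac1{64}(\Psi_0')^2,
\end{equation}
and such that $\Psi=\Psi_0+\Psi_1$ and $F=\beta+h$ satisfy
\begin{equation}\label{ratchet2}
\delta F_\alpha-\Psi_\beta F_\beta+\tfrac12F_{\beta\beta}\ge2V .
\end{equation}
\end{lemma}

The third gives a planar potential that reverses one component of the mean velocity, while keeping the drift bounded away from zero.

\begin{lemma}\label{deflect}
Let $f\in\R^2$ with $f_1,f_2>0$. There are $V>0$ and smooth $2\pi\mathbb Z^2$-periodic functions $\Psi^a(Y)$, $h^a(Y)$ and $h_*(Y)\le0$, the first two depending smoothly on $a\in[0,1]$, such that $\Psi^0=0$ and
$$
|f-\nabla\Psi^a|\ge f_2,\qquad \A^a(f\cdot Y+h^a)\ge V,\qquad \A^1(Y_2+h_*)\le-V .
$$
Here $\A^a=(f-\nabla\Psi^a)\cdot\nabla+\frac12\tr\nabla^2$ acts on the variable $Y$.
\end{lemma}

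\begin{proof}[Proof of Theorem \ref{noise}]
\emph{Step 1: one region for each range of intensities.} We shall find $P$, constants $c,C_*,\eta>0$ and disjoint sets $\D_1,\D_2,\dots$, all depending only on $(A,B)$, with the following property. For each $j$ and each $\eps_j>0$ there is a smooth $\chi_j$, supported in $\D_j$ and outside any prescribed ball, such that
\begin{equation}\label{block}
|\chi_j|\le C_*\eps_j,\quad |\nabla\chi_j|\le C_*|x|,\quad |\nabla^2\chi_j|\le C_*|x|^2/\eps_j,\quad \HH[v_0+\chi_j]\ge c|x|^2 .
\end{equation}
Moreover, for every $\eps\in[\eps_j,(1+\eta)\eps_j]$, the feedback defined by $v_0+\chi_j$ satisfies conditions 1--4 of Lemma \ref{corridor} on some $\K\subset\D_j$.

Given this, put $v=v_0+\sum_j\chi_j$. Place the supports so far out that the sum is locally finite and $|\chi_j|\le v_0/2$. Since the supports are disjoint, $v$ is a smooth value function and Lemma \ref{corridor} applies in each $\D_j$. For (i), let $\eps_j$ enumerate the integer powers of $1+\eta$, and place the support of $\chi_j$ where $\omega(|x|)\ge C_*/\eps_j$. For (ii), take $\eps_j=(1+\eta)^{j-1}C_*/K$.

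Below, $R$ is a large radius that is chosen last. The notation $O_j(\cdot)$ allows constants that depend on $j$ and $\eps_j$, but not on $R$.

\medskip
\emph{Step 2: the case $m<n$.} Choose disjoint intervals $[\kappa_j-2\theta_j,\kappa_j+2\theta_j]\subset(\Lambda,2\Lambda)$ with $0<\theta_j\le1$. Let $\D_j$ be the part of $\mathcal C$ where $z/s$ lies in the $j$th interval. We drop the index from $\kappa$ and $\theta$.

Let $a(x)\in[0,1]$ be a product of smooth cutoffs in $z/s$, $w/s$ and $s/R$, such that
\begin{align*}
&a=1\ \text{ on }\ \{\kappa-\theta\le z/s\le\kappa,\ |w|\le s,\ s\ge2R\},\\
&\operatorname{supp}a\subset\{\kappa-2\theta<z/s<\kappa+\theta,\ |w|<2s,\ s>R\}.
\end{align*}
Then $\nabla a=O_j(|x|^{-1})$ and $\nabla^2a=O_j(|x|^{-2})$. With the functions of Lemma \ref{ratchet}, set
$$
\mu=\frac{8\Lambda}V,\qquad \alpha=\frac{\delta\mu^2\kappa s^2}{2\eps_j},\qquad \beta=\frac{\mu z^2}{2\eps_j},\qquad \chi_j=\eps_j\big(a\Psi_0(\beta)+a^2\Psi_1(\alpha,\beta)\big).
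$$
Differentiation gives the first three bounds of (\ref{block}) for large $R$. More precisely, $\nabla\chi_j=p_z\nabla z+p_s\nabla s+O_j(|x|^{-1})$, where
$$
p_z=\mu z(a\Psi_0'+a^2\partial_\beta\Psi_1),\qquad p_s=\delta\mu^2\kappa s\,a^2\partial_\alpha\Psi_1 .
$$
By (\ref{ratchet1}), $|p_z|\ge\frac12\mu za|\Psi_0'|$. Using also (\ref{cone2}) and $\kappa s\le2z$, we obtain
$$
|s(A_0x)p_s|\le\tfrac1{16}\mu^2z^2a^2(\Psi_0')^2\le\tfrac14p_z^2,\qquad |z(A_0x)p_z|\le\tfrac14p_z^2+\tfrac14|x|^2 .
$$
So (\ref{Hchi}) gives $\HH[v_0+\chi_j]\ge\frac34|x|^2-O_j(1)\ge\frac12|x|^2$ on the support of $\chi_j$, for large $R$. This proves (\ref{block}).

Now take $\K=\{\kappa-\theta\le z/s\le\kappa+2\theta,\ |w|\le s,\ s\ge2R\}$ and
$$
Z=s^2,\qquad E_1=\kappa^2s^2-\frac{2\eps_j}\mu F(\alpha,\beta),\qquad E_2=z^2-(\kappa+\theta)^2s^2,\qquad E_3=|w|^2-\tfrac14s^2 .
$$
Neither the control nor the noise acts on $s$. Hence $\Lambda s^2\le sz\le\LL Z\le4sz$ by (\ref{cone2}). All four gradients are $O_j(s)$, so condition 1 holds. Since
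$$
E_1=\kappa^2s^2-z^2-2\eps_jh/\mu
$$
with $h$ bounded and nonnegative, condition 3 holds on each face of $\K$. The points with $w=0$ and $z/s=\kappa+\theta/2$ give condition 4.

It remains to check condition 2. If $E_1\ge0$, then $z\le\kappa s$ and so $a=1$. At such points
$$
\LL F=\frac{\mu^2z^2}{\eps_j}\Big[r_1\delta F_\alpha+(r_2-\Psi_\beta)F_\beta+\frac{\eps}{2\eps_j}F_{\beta\beta}\Big],\qquad
r_1=\frac{\kappa s\cdot s(A_0x)}{z^2},\quad r_2=\frac{z(A_0x)}{\mu z}+\frac{\eps}{2\mu z^2}.
$$
By (\ref{cone1}), $|r_1-1|\le(2L+1)/\Lambda$ and $|r_2|\le L/(\mu\Lambda)+O_j(R^{-2})$. The derivatives of $F$ are bounded. By (\ref{ratchet2}) we can therefore fix $\Lambda$ large and $\eta$ small, independently of $j$ and $\eps_j$, so that the bracket is at least $V$ for large $R$. Then
$$
\LL E_1\le4\kappa^2sz-2\mu Vz^2\le(16\Lambda-2\mu V)z^2=0 .
$$
If $E_2\ge0$, then $a=0$ and $\LL E_2\le(2L-\Lambda^2)sz+\eps$. Finally, on $\K$ the function $\chi_j$ depends only on $(z,s)$, so $\LL E_3\le(2L-\Lambda/4)s^2+O_j(1)$. Both bounds are negative for large $\Lambda$ and $R$.

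\medskip
\emph{Step 3: the case $m=n$.} With $B=I$, the skew part $\Omega$ of $A$ is nonzero. Put $\Lambda=2|A|+2$ and $P=\frac12(A+A^\top)+\Lambda I$. Then $A_0=\Omega-\Lambda I$ and
\begin{equation}\label{Hfull}
2\HH[v_0+\chi]=|A_0x-\nabla\chi|^2-|Ax|^2 .
\end{equation}
Split $x=(\xi,w)\in\mathbb C\times\R^{n-2}$ orthogonally, so that $\Omega$ preserves both factors and multiplies $\xi$ by $i\nu$ with $\nu>0$. Fix $0<\iota<\min(1,\nu/\Lambda)$, and define the complex numbers
$$
\gamma=\frac{2\iota}{\iota+i},\qquad f=\frac{-\Lambda+i\nu}{\bar\gamma}=\frac{\nu-\Lambda\iota}{2\iota}+i\,\frac{\Lambda+\nu\iota}{2\iota}.
$$
Identifying $\mathbb C$ with $\R^2$, we have $f_1,f_2>0$ and $|\gamma|f_2\ge\Lambda/\sqrt2$. We apply Lemma \ref{deflect} to this $f$.

Introduce a conformal coordinate $Y=Y_1+iY_2$ by
$$
\xi=e^{i\varphi}(\eps_jY)^{1/\gamma},\qquad Y_1>0,\quad|Y_2|\le3\theta Y_1 .
$$
Since $1/\gamma=\frac12+\frac i{2\iota}$, we have
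$$
|\xi|^2=\eps_j|Y|e^{-\arg Y/\iota},\qquad \arg\xi-\iota^{-1}\log|\xi|=\varphi+\tfrac12(1+\iota^{-2})\arg Y\pmod{2\pi}.
$$
For small $\theta$ the map is thus injective. Its image is a spiral strip of angular width $O(\theta)$ that does not depend on $\eps_j$. Choose $\varphi=\varphi_j$ and small $\theta=\theta_j$ so that the strips are disjoint, and let $\D_j$ be the $j$th strip times $\R^{n-2}$.

Write $Y'=dY/d\xi=\gamma Y/\xi$ and $\rho=\eps_j|Y'|^2$. On the strip,
\begin{equation}\label{conf}
\rho=|\gamma|^2|Y|(1+O(\theta)),\qquad \eps_j|Y'|=|\gamma||\xi|(1+O(\theta)),\qquad (-\Lambda+i\nu)\,\xi\, Y'=\rho\,(f+O(\theta)),
\end{equation}
with constants depending only on the plant.

Let $a(x)\in[0,1]$ be a product of smooth cutoffs in $Y_2/Y_1$, $w/|\xi|$ and $|\xi|/R$, such that
\begin{align*}
&a=1\ \text{ on }\ \{\theta\le Y_2/Y_1\le2\theta,\ |w|\le|\xi|,\ |\xi|\ge2R\},\\
&\operatorname{supp}a\subset\{0<Y_2/Y_1<3\theta,\ |w|<2|\xi|,\ |\xi|>R\}.
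\end{align*}
Put $\chi_j=\eps_j\Psi^{a(x)}(Y)$. The derivatives of $a$ obey the same bounds as in Step 2, and the first three bounds of (\ref{block}) follow for large $R$.

The $\xi$-gradient of a function $g(Y)$ is $\overline{Y'}\,\nabla g$. So by (\ref{conf}), the $\xi$-component of the drift $A_0x-\nabla\chi_j$ equals
$$
\frac{\rho}{Y'}\,(f-\nabla\Psi^a+r),\qquad |r|\le O(\theta)+O_j(|Y|^{-1}).
$$
For small $\theta$ and large $R$, its modulus on the support of $\chi_j$ is at least $\frac23\Lambda|\xi|$, because $|f-\nabla\Psi^a|\ge f_2$. The $w$-component has modulus at least $\Lambda|w|-O_j(|x|^{-1})$. Since $\frac49\Lambda^2-|A|^2\ge\frac{16}9$, equation (\ref{Hfull}) gives $\HH[v_0+\chi_j]\ge\frac12|x|^2$ for large $R$.

Take $\K=\{-\theta\le Y_2/Y_1\le2\theta,\ |w|\le|\xi|,\ |\xi|\ge2R\}$. On $\K$ the cutoff $a$ is a function of $Y_2/Y_1$ alone, and we use this function to define
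$$
Z=f\cdot Y+h^a(Y),\qquad E_1=Y_2-\theta Y_1+h_*(Y),\qquad E_2=-Y_2,\qquad E_3=|w|^2-n\eps .
$$
On functions of $Y$, conformality gives
$$
\LL=\rho\Big[(f-\nabla\Psi^a+r)\cdot\nabla+\frac{\eps}{2\eps_j}\tr\nabla^2\Big].
$$
The $Y$-derivatives of $a$ are $O_j(|Y|^{-1})$. Take $\theta$ and $\eta$ below a threshold depending only on the plant, and then take $R$ large. Lemma \ref{deflect} yields $\LL Z\ge\rho V/2$. Since $Z$, $\rho$, $|Y'|^2$ and $|x|^2$ are comparable on $\K$, condition 1 holds.

If $E_1\ge0$, then $a=1$ and $\LL E_1\le-\rho V/2$. If $E_2\ge0$, then $a=0$ and $\LL E_2\le-\rho f_2/2$. If $E_3\ge0$, then $\LL E_3=-2\Lambda|w|^2+(n-2)\eps\le0$. This is condition 2. Condition 3 holds on each face of $\K$ because $h_*$ is bounded. The points with $w=0$ and $Y_2=\theta Y_1/2$ give condition 4.
\end{proof}

\subsection{Sample and Hold Errors}

We again begin with the positive results. Part (a) is the familiar globally Lipschitz case (cf.\ \cite{HMS}).

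\begin{proposition}\label{poshold}
Suppose Assumption \ref{ass} holds, and that either (a) $\nabla^2v$ is bounded or (b) $n=1$. Then (\ref{S}) is stable for all small $\Delta>0$ and all $\eps\ge0$.
\end{proposition}

\begin{proof}
(a) The feedback is Lipschitz and vanishes at $0$. On each sampling interval we therefore have $\E|X_t-X_{k\Delta}|^2\le C\Delta^2\E|X_{k\Delta}|^2+C\eps\Delta$. For small $\Delta$, the error $e_t=u^*(X_{k\Delta})-u^*(X_t)$ then satisfies $\E|e_t|^2\le C'\Delta^2\E|X_t|^2+C'\eps\Delta$. Insert this in (\ref{diss}) and note that the It\^o correction is bounded.

(b) Take $B=1$ and $U$ as in the proof of Proposition \ref{posnoise}(b). The bounds there imply $xU'(x)\ge\sqrt{2c_2}\,x^2$. To bound $U'$ above, start from $(1+\delta)x$ and move to $x$ at constant speed in time $\delta$. Then follow a nearly optimal path $y$ from $x$, sped up to last for time $T-\delta$. Since $\int(y^2+\dot y^2)\le C(1+x^2)$, this gives $v((1+\delta)x)\le v(x)+C\delta(1+x^2)$. Hence $xU'(x)\le C(1+x^2)$, and so $|U'(x)|\le C(1+|x|)$.

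The sampled recursion is $x\mapsto x-\Delta'U'(x)$ plus independent centred Gaussian noise, where $\Delta'=\int_0^\Delta e^{At}dt$. Up to an additive constant, one step multiplies the second moment by at most $1-2\sqrt{2c_2}\Delta'+C\Delta'^2$, which is less than one for small $\Delta$. Linear growth of $u^*$ controls the times between samples.
\end{proof}

\begin{theorem}\label{hold}
Suppose $n\ge2$. There are $P>0$ and $\overline\Delta>0$, depending only on $(A,B)$, with the following property. For every nondecreasing unbounded $\omega:[0,\infty)\to[0,\infty)$ there is a smooth value function with $|\nabla^2v-P|\le\omega(|x|)$ such that, for every $0<\Delta\le\overline\Delta$:
\begin{itemize}
\item if $\eps=0$, the solution of (\ref{S}) grows exponentially from a nonempty open set of initial states;
\item if $\eps>0$, the loop (\ref{S}) diverges.
\end{itemize}
The constants in (\ref{svf}) depend only on $(A,B)$.
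\end{theorem}

With $\omega(r)=r^2$ and $\eps=0$, Assumptions 1--4 of \cite{BB} all hold, and the unsampled loop is stable. So Proposition 1 and Corollary 2 of \cite{BB} fail as stated. Their proof appeals to the equivalence in \cite{HMS}, whose hypotheses hold for globally Lipschitz closed loops. A Lipschitz plant does not ensure this.

\begin{proof}
\emph{Step 1: reduction.} The sampled states satisfy $X_{(k+1)\Delta}=\T(X_{k\Delta})+\sqrt\eps\,G_k$, where the $G_k$ are independent identically distributed centred Gaussians and
$$
\T(x)=e^{A\Delta}x+\Gamma u^*(x),\qquad \Gamma=\int_0^\Delta e^{At}B\,dt .
$$
It suffices to find $\lambda>0$ and concentric closed balls $\B'\subset\operatorname{int}\B$, in some norm, with $0\notin\B$ and
\begin{equation}\label{trap}
\T(e^{\lambda\Delta k}\B)\subset e^{\lambda\Delta(k+1)}\B'\qquad\text{for all large }k .
\end{equation}
This settles the case $\eps=0$. For $\eps>0$, the gap between the two scaled balls grows exponentially. With positive probability no noise increment ever exceeds it, and Lemma \ref{zeroone} applies.

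Put $\Delta_j=(6/7)^j$. For each $j\ge j_0$, with $j_0$ large and depending only on the plant, we construct a perturbation $\chi_j$ that gives (\ref{trap}) for all $\Delta\in[\Delta_j,\Delta_{j-1}]$. The supports will be disjoint, and $v_0+\chi_j$ will satisfy (\ref{svf}) uniformly in $j$. Each support can be placed outside any ball, with $|\nabla^2\chi_j|\le C_j$ independently of that ball. Placing the supports far enough out, $v=v_0+\sum_j\chi_j$ then proves the theorem. We write
$$
\nu=\Delta_j^{1/2},\qquad p=\Delta_j^{3/2},\qquad \gamma=\frac{3\Delta}{2\Delta_j}\in\Big[\frac32,\frac74\Big].
$$
Implied constants below are independent of $j$.

\medskip
\emph{Step 2: the case $m<n$.} Let $\Phi=e^{A\Delta}-\Gamma B^\top P=I+\Delta A_0+O(\Delta^2)$. For large $\lambda$ and small $\Delta$, define
$$
d(\lambda,\Delta)=(e^{\lambda\Delta}I-\Phi)^{-1}\Gamma u_0,\qquad g(\lambda,\Delta)=\frac1{z(d)},\qquad q(\lambda,\Delta)=\frac{z(d)}{s(d)} .
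$$
These extend analytically to $\Delta=0$, where
$$
d(\lambda,0)=(\lambda I-A_0)^{-1}b=\lambda^{-1}b+\lambda^{-2}A_0b+\lambda^{-3}A_0^2b+\cdots .
$$
As $\lambda\to\infty$, this series shows that $g(\lambda,0)$ and $q(\lambda,0)$ equal $\lambda+O(1)$, that their derivatives tend to $1$, and that $|w(d)|/s(d)\to0$. Fix $\Lambda$ large. For $\lambda\in[1.4\Lambda,1.6\Lambda]$ and small $\Delta$, the vector $d$ then lies in the interior of $\mathcal C$ with $|w(d)|<s(d)$, and $\partial_\lambda g,\partial_\lambda q\in[0.9,1.1]$.

Put $\lambda_j=1.5\Lambda+1/j$ and $\kappa_j=q(\lambda_j,0)$. The intervals $[\kappa_j-2j^{-3},\kappa_j+2j^{-3}]$ are disjoint for large $j$. Choose a smooth $1$-periodic function $S$ of mean zero, bounded uniformly in $j$, with
$$
S(\beta)=g(\lambda_j,0)-\tfrac32\nu\beta\qquad\text{for }|\beta|\le0.4 .
$$
Let $a$ be a product cutoff in $z/s$, $w/s$ and $s/R$. We take it equal to $1$ where $|z/s-\kappa_j|\le j^{-3}$, $|w|\le s$ and $s\ge2R$, and supported where $|z/s-\kappa_j|<2j^{-3}$, $|w|<2s$ and $s>R$. Define
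$$
\chi_j(x)=-a(x)\int_0^z t\,S(p^{-1}\log t)\,dt .
$$
Since $S$ has mean zero, integration by parts shows that the integral is $O(pz^2)$. Hence $\chi_j=O(p|x|^2)$ and $\nabla\chi_j=-azS\,\nabla z+O(j^3p|x|)$. By (\ref{Hchi}) and (\ref{cone2}), $\HH[v_0+\chi_j]\ge(\frac78-O(j^3p))|x|^2$. So (\ref{svf}) holds uniformly for large $j$. The Hessian of $\chi_j$ is bounded independently of $R$.

Where $a=1$, the map $\T$ coincides with
$$
\T_0(x)=\Phi x+zS(p^{-1}\log z)\,\Gamma u_0,
$$
which commutes with multiplication by $e^p$. Given $\Delta$, choose $\lambda\in(p/\Delta)\mathbb Z$ with $|\lambda-\lambda_j|\le\nu/2$. Then
$$
|g(\lambda,\Delta)-g(\lambda_j,0)|\le0.55\nu+O(\nu^2)<0.6\nu,
$$
so $S(\beta_*)=g(\lambda,\Delta)$ for some $|\beta_*|<0.4$. Let $x_*$ be the multiple of $d(\lambda,\Delta)$ with $z(x_*)=e^{p\beta_*}$. The definitions of $d$ and $g$ give $\T_0(x_*)=e^{\lambda\Delta}x_*$. Also $q(\lambda,\Delta)-\kappa_j=O(\nu)=o(j^{-3})$. Therefore $a=1$ on all large multiples of a neighbourhood of $x_*$.

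The Jacobian of $\T_0$ at $x_*$ is $J=\Phi+(g(\lambda,\Delta)-\gamma/\Delta)\,\Gamma u_0\,z(\cdot)$. Write $x=zb+y$ with $z(y)=0$, and use the norm $\|x\|=\Delta^{1/2}|z|+|y|$. Since $Jb=(1-\gamma)b+O(\Delta)$ and $|1-\gamma|\le\frac34$, we have $\|Jb\|\le\|b\|$ for small $\Delta$. Since $Jy=\Phi y$, we have $\|Jy\|\le(1+L'\Delta)\|y\|$, where $L'$ is independent of $\Lambda$. We may suppose that $\Lambda>L'$. Then $\|J\|<e^{\lambda\Delta}$, so $e^{-\lambda\Delta}\T_0$ is a contraction on a small ball $\B$ about its fixed point $x_*$. As $e^{\lambda\Delta}$ is an integer power of $e^p$, we obtain (\ref{trap}).

\medskip
\emph{Step 3: the case $m=n\ge2$.} Take $B=I$. Fix a smooth radial $\zeta:\R^n\to[0,1]$, equal to $1$ for $|y|\le0.45$ and to $0$ for $|y|\ge0.48$. Every $Q\in SO(n)$ equals $e^\Xi$ for some skew $\Xi$ with $|\Xi|\le\pi$. The twist $\Theta(y)=e^{\zeta(y)\Xi}y$ is a diffeomorphism with inverse $e^{-\zeta(y)\Xi}y$. So $|D\Theta|$ and $|(D\Theta)^{-1}|$ are bounded by some $C_1\ge1$ independent of $Q$. Put $\Lambda=8C_1(|A|+1)$ and $P=\Lambda I$.

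Let $b$ be the unit vector at angle $1/j$ in a fixed plane. Choose $\lambda_j\in[\Lambda-|A|,\Lambda+|A|]$ with $|(\lambda_jI-A)b|=\Lambda$. Since $n\ge2$, there is $Q\in SO(n)$ with $\Lambda Q^\top b=-(\lambda_jI-A)b$. For all integers $i\ge i_0$, with $i_0$ as large as we please, set $x_i=e^{ip}b$ and
$$
\chi_j(x)=p|x_i|^2\Big[\Lambda b\cdot(\Theta(y)-y)+\tfrac34\nu\zeta(y)|y|^2\Big],\qquad y=\frac{x-x_i}{p|x_i|},\quad|y|\le0.48 .
$$
Set $\chi_j=0$ elsewhere. For large $j_0$ these balls are disjoint over all $i$ and $j$. We have $\chi_j=O(p|x|^2)$ and $\nabla^2\chi_j=O(1/p)$. On each ball,
$$
\nabla v=|x_i|\big(\Lambda D\Theta(y)^\top b+O(\nu)\big).
$$
So $4(|A|+1)|x|\le|\nabla v|\le C|x|$ everywhere. It follows that $\HH[v]\ge\frac14|\nabla v|^2$, and (\ref{svf}) holds.

For $|y|\le0.45$ we have $u^*(x)=(\lambda_jI-A)x_i-(\frac32\nu+\Lambda p)|x_i|y$. Since $\frac32\nu\Delta=\gamma p$, this gives
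$$
\T(x)=(1+\lambda_j\Delta)x_i+(1-\gamma)p|x_i|y+O(\Delta^2|x_i|).
$$
Write $\lambda_j\Delta=(M+r)p$ with $M$ a positive integer and $|r|\le\frac12$. In the coordinate of the ball about $x_{i+M}$, the point $\T(x)$ is
$$
y^+=rb+(1-\gamma)y+O(\nu).
$$
The point $y_*=rb/\gamma$ has $|y_*|\le\frac13$. For large $j$, therefore, $|y-y_*|\le0.1$ implies $|y|\le0.45$ and $|y^+-y_*|\le0.08$. This is (\ref{trap}) with $\lambda=Mp/\Delta$.
\end{proof}

\section{Plants with Matched Noise}

Path integral control \cite{Kap} and the Monte Carlo method of \cite{BB} require the plant noise to enter through the control channel. For a linear plant with our control cost, this means
\begin{equation}\label{plant}
dX_t=(AX_t+Bu_t)\,dt+\sigma B\,dW_t,\qquad\sigma>0,
\end{equation}
and the cost is taken in expectation. Designing the controller for this noise does not remove the difficulty.

\begin{corollary}\label{matched}
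There are $K_*,\overline\Delta>0$, depending only on $(A,B)$, such that the following holds for every $\sigma>0$. In each case below there are smooth costs $\ell,\phi$, comparable to $|x|^2$, whose exact receding horizon controller for (\ref{plant}) is independent of $T$, gives a stable loop, and has the stated property.
\begin{itemize}
\item[(i)] If $ABB^\top$ is not symmetric: the loop diverges when independent actuator white noise of any intensity $\eps\ge K_*\sigma^2$ is added.
\item[(ii)] If $n\ge2$: the sample and hold loop diverges for every $0<\Delta\le\overline\Delta$, with no other error present.
\end{itemize}
\end{corollary}

\begin{proof}
Put $K=c_0/(\sigma^2\tr BB^\top)$, where $c_0$ is the constant in (\ref{svf}) for the relevant theorem. Take $v$ from Theorem \ref{noise}(ii) in case (i), and from Theorem \ref{hold} with $\omega(r)=Kr^2$ in case (ii). Define $\phi=v$ and
$$
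\ell=\HH[v]-\tfrac12\sigma^2\tr\big(B^\top(\nabla^2v-P)B\big).
$$
Then $\frac12c_0|x|^2\le\ell\le C|x|^2$. By It\^o's formula, a square-integrable adapted control has expected cost
$$
v(x)+\tfrac12\sigma^2T\tr(B^\top PB)+\tfrac12\E\int_0^T|u_t-u^*(X_t)|^2dt .
$$
So $u^*=-B^\top\nabla v$ is optimal. Under it the generator satisfies $\LL v\le-\ell+\frac12\sigma^2\tr(B^\top PB)$, which gives stability. In case (i) the perturbed loop is (\ref{N}) with intensity $\sigma^2+\eps$, and we take $K_*=C_*\tr(BB^\top)/c_0$. In case (ii) it is (\ref{S}) with intensity $\sigma^2$.
\end{proof}

Here $\partial_\tau v$ equals the negative constant $-\frac12\sigma^2\tr(B^\top PB)$, as in the stationary linear-quadratic problem with additive noise. The horizon monotonicity assumed in \cite{BB} thus holds only up to that constant. Part (ii) shows that holding the control can destabilise a path integral controller even when the path integral is evaluated exactly.

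\section{Concluding Remarks}

For controllable linear plants under Assumption \ref{ass}, the three types of error need three different degrees of regularity. Errors of bounded mean square need no bound on the Hessian of the value function. For small white noise, quadratic growth of the Hessian is sufficient, and no bound larger by an unbounded factor is sufficient unless the plant satisfies detailed balance. For fast sampling, a bounded Hessian is sufficient, and no unbounded growth bound is sufficient unless the plant is scalar.

The costs we construct oscillate rapidly far from the origin. We have not estimated the time needed to reach the unstable regions, which may be very long. The ratio of the upper and lower quadratic bounds on the costs depends only on the plant, but we have made no attempt to keep it small. It would be interesting to find the smallest ratio at which each failure occurs, and to treat costs whose growth is not quadratic.

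\section*{Appendix: Proofs of Lemmas \ref{zeroone}--\ref{deflect}}

\begin{proof}[Proof of Lemma \ref{zeroone}]
Let $O$ be the open set, let $G$ be the event of exponential growth, and put $h(x)=\PP_x(G)$. For (\ref{N}), the state $X_1$ is a continuous function of the initial state and the Wiener path. By controllability, some smooth path steers any given $x$ into $O$. Wiener measure has full support, so $\PP_x(X_1\in O)$ is positive. It is lower semicontinuous in $x$ by Fatou's lemma. For (\ref{S}) the same holds for $X_\Delta$, which is a nondegenerate Gaussian with mean continuous in $x$.

In both cases $h$ is therefore bounded away from zero on compact sets. By the Markov property and L\'evy's zero--one law, $h(X_t)\to\mathbf 1_G$ almost surely as $t\to\infty$ through the rationals, or through the sampling times. Off $G$, the process must then leave every compact set for good.
\end{proof}

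\begin{proof}[Proof of Lemma \ref{corridor}]
Start from an interior point of $\K$ with $\max_iE_i<0$ and $Z=Z_0$ large. Stop the process when it hits $\partial\K$, and put $I_t=Z_0+c\int_0^tZ(X_r)dr$. Let $M$ be the local martingale part of $Z(X_t)$ or of one of the $E_i(X_t)$. Condition 1 gives $\langle M\rangle_t\le C'(I_t-Z_0)$.

Put $\delta=\min(\vartheta,1)/5$ and $\varsigma=2\delta/C'$. The maximal inequality for the supermartingales $\exp(\pm\varsigma M-\frac12\varsigma^2\langle M\rangle)$ gives
$$
\PP\big(|M_t|\ge\delta I_t\text{ for some }t\big)\le2e^{-\varsigma\delta Z_0}.
$$
So for large $Z_0$, with probability at least $\frac12$, all four local martingales satisfy $|M_t|\le\delta I_t$ throughout.

On this event $Z(X_t)\ge(1-\delta)I_t>Z_*$. If $E_i(X_t)>0$, apply condition 2 from the last time at which $E_i$ vanished. This gives $E_i(X_t)\le2\delta I_t<\vartheta Z(X_t)$. By condition 3, the boundary is never reached. Moreover $\dot I_t\ge c(1-\delta)I_t$, so $Z(X_t)$ and $|X_t|$ grow exponentially. The admissible starting points form a nonempty open set, and Lemma \ref{zeroone} applies.
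\end{proof}

\begin{proof}[Proof of Lemma \ref{ratchet}]
All integrals are over one period in $\beta$. Let $r=1+\frac12\cos\beta$ and $\Psi_0=\frac12\log r$. Let $\zeta\not\equiv0$ be smooth and periodic, with support in $(0,\pi)$ modulo $2\pi$. Then $|\Psi_0'|$ is bounded away from zero on that support. For a positive integer $N$ and small $t>0$, put
$$
K=\zeta(\beta)\sin(N\beta-\alpha),\qquad G=\beta+\tfrac12\sin\beta+tK,\qquad \Psi_1=\tfrac12\log(1+tK_\beta/r).
$$
Then $\Psi=\frac12\log G_\beta$, and
$$
\A:=\tfrac12\partial_\beta^2-\Psi_\beta\partial_\beta=\tfrac12G_\beta\,\partial_\beta\big(G_\beta^{-1}\partial_\beta\big)
$$
annihilates $G$. Define $D(\alpha)=\int(G_\alpha/G_\beta)\big/\int(1/G_\beta)$, and let $\overline D$ be its mean over $\alpha$. With $I=\int r^{-1}$, expansion in $t$ gives
$$
D=\frac tI\int\frac{K_\alpha}r+\frac{t^2}I\Big[-\int\frac{K_\alpha K_\beta}{r^2}+\frac1I\int\frac{K_\alpha}r\int\frac{K_\beta}{r^2}\Big]+O(t^3).
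$$
The linear term has mean zero in $\alpha$. The first term in the bracket has mean $\frac N2\int\zeta^2/r^2$. The second is bounded uniformly in $N$, because $\int K_\beta r^{-2}=-\int K(r^{-2})'$. Fix $N$ large and then $t$ small, so that $\overline D>0$ and the first inequality of (\ref{ratchet1}) holds.

By the definition of $D$, the function $(D-G_\alpha)/G_\beta$ has integral zero. Two integrations therefore give a smooth doubly periodic $h_1$ with $\A h_1=D-G_\alpha$; the first constant of integration is chosen so that $\int\partial_\beta h_1=0$. Let $h_0(\alpha)$ be periodic with $h_0'=\overline D-D$. Then $F=G+h_0+\delta h_1$ satisfies
$$
\delta F_\alpha+\A F=\delta\overline D+\delta^2\partial_\alpha h_1 .
$$
For small $\delta$ this gives (\ref{ratchet2}) with $V=\delta\overline D/4$, and the second inequality of (\ref{ratchet1}) holds as well. Adding a constant to $F$ makes $h=F-\beta$ nonnegative.
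\end{proof}

\begin{proof}[Proof of Lemma \ref{deflect}]
For a smooth periodic $\Psi$, let $\A=(f-\nabla\Psi)\cdot\nabla+\frac12\tr\nabla^2$, and let $\varrho>0$ be its unique invariant density on the torus. The current $J=(f-\nabla\Psi)\varrho-\frac12\nabla\varrho$ is divergence free. Define the mean velocity $D(\Psi)=\int J$. By the Fredholm alternative, for each $e\in\R^2$ there is a smooth periodic $h$ with
\begin{equation}\label{cell}
\A(e\cdot Y+h)=e\cdot D(\Psi).
\end{equation}
Since $J$ is orthogonal to gradients of periodic functions,
\begin{equation}\label{entropy}
f\cdot D(\Psi)=\int\big(f-\nabla\Psi-\tfrac12\nabla\log\varrho\big)\cdot J=\int|J|^2/\varrho>0 .
\end{equation}
The inequality is strict because $f$ is not such a gradient.

\emph{Deflection.} Take an integer $q>f_2/f_1$, and let $d$ be the unit vector along $(q,-1)$. Then $f\cdot d>0>d_2$. For $\overline\Psi=K\cos(Y_1+qY_2)$ we have $d\cdot D(\overline\Psi)=d\cdot f$. The orthogonal component of $D(\overline\Psi)$ is the mean velocity of a one-dimensional diffusion in a tilted periodic potential. Integrating its constant-current equation bounds that velocity by
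$$
C\Big(\int_0^{2\pi}e^{2K\cos y}dy\int_0^{2\pi}e^{-2K\cos y}dy\Big)^{-1},
$$
with $C$ independent of $K$. This tends to zero as $K\to\infty$. Fix $K>0$ so that $D_2(\overline\Psi)<0$.

\emph{Continuity.} Suppose smooth $\Psi_k$ are uniformly bounded and converge to $\overline\Psi$ in measure. We claim that $D(\Psi_k)\to D(\overline\Psi)$. Let $g_k$ be $e^{2\Psi_k}\varrho_k$, normalised in $L^2$. Then
$$
\operatorname{div}\big(e^{-2\Psi_k}(fg_k-\tfrac12\nabla g_k)\big)=0,\qquad D(\Psi_k)=\frac{\int e^{-2\Psi_k}(fg_k-\frac12\nabla g_k)}{\int e^{-2\Psi_k}g_k}.
$$
Testing the equation with $g_k$ bounds $g_k$ in $H^1$. So every subsequence has a further subsequence that converges weakly in $H^1$ and strongly in $L^2$. The limit is a nonzero nonnegative weak solution of the equation for $\overline\Psi$. By elliptic regularity and uniqueness of the invariant density, it is the corresponding function $g$. The formula for $D$ passes to the limit, which proves the claim.

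\emph{Corrugation.} Let $\zeta$ be a smooth $[0,1]$-valued function on the circle, with $\zeta(0)=1$ and with support where $\cos\ge\frac12$. Put $M=2K\sup|\zeta'|+2$. For an orientation-preserving circle diffeomorphism $\psi$ and a positive integer $N$, define
$$
\Psi_{a_1,a_2}(Y)=a_1M\sin\psi(NY_1)+a_2\,\zeta(\psi(NY_1))\,\overline\Psi(Y),\qquad a_1,a_2\in[0,1].
$$
The function $\Psi_{1,1}$ is bounded by $M+K$. If $\psi$ maps all but a short arc close to $0$, then $\Psi_{1,1}$ is close to $\overline\Psi$ in measure, uniformly in $N$. By the claim, we can fix $\psi$ so that $D_2(\Psi_{1,1})<0$ for all $N$.

Let $\Psi^a=\Psi_{a_1(a),a_2(a)}$, where $(a_1,a_2)$ moves from $(0,0)$ to $(1,0)$ and then to $(1,1)$ along two edges of the square. The parametrisation pauses at the corner, so that it is smooth. Where $a_2\zeta(\psi(NY_1))=0$ we have $\partial_2\Psi^a=0$, and so $|f-\nabla\Psi^a|\ge f_2$. Elsewhere $a_1=1$ and
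$$
\partial_1\Psi^a=N\psi'\big(M\cos\psi+a_2\zeta'\overline\Psi\big)+a_2\zeta\,\partial_1\overline\Psi\ge N\min\psi'-K .
$$
Fix $N$ so that the right side exceeds $f_1+f_2$. Then $|f-\nabla\Psi^a|\ge f_2$ everywhere.

\emph{Correctors.} Equation (\ref{cell}) with $\Psi=\Psi^1$ and $e=(0,1)$ gives $h_*$, after subtracting a constant. For each $a$, (\ref{cell}) and (\ref{entropy}) give a periodic $h$ with $\A^a(f\cdot Y+h)>0$. The same $h$ works for nearby values of $a$. The inequality is preserved by convex combinations, so a finite partition of unity in $a$ gives a smooth family $h^a$. Compactness gives $V$.
\end{proof}

\end{document}
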